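# Stiffness-independent estimates for discrete approximations in nonlinear optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Euler approximations for a nonlinear optimal control problem with convex control constraints and state equation $E\dot x=f(x,u)$, where $E$ is any constant square matrix, possibly singular. Suppose that a computed solution of the optimality conditions stays in a fixed compact set, that its linearization satisfies a coercivity and a solvability condition in $L^2$, and that its increments and residual are small. We prove that there is a local minimizer whose $L^\infty$ distance from it is at most a constant times the sum of the largest increment and the residual. Given the constants in the two conditions, this constant depends neither on $E$ nor on the grid. For the implicit scheme, if the discrete forms of the conditions also hold and the computed solution has small jumps, an explicit $N$-step grid gives order $1/N$ uniformly in $E$.

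**Key words.** optimal control, Euler scheme, stiff system, singular perturbation, coercivity, error estimate

## 1. Introduction

In this paper we prove the existence of a locally optimal control near a computed one, with a maximum norm estimate that does not deteriorate as the state equation becomes stiff. Our starting point is Theorem 1 of Dontchev [5]. For the equation $\dot x=f(x,u)$, it places a local minimizer within a multiple of the step size plus the residual from a bounded sequence of Euler approximations satisfying a coercivity condition. Its constants come from the Gronwall lemma, and [5, §4] points out that the method may fail for stiff systems. We treat $E\dot x=f(x,u)$, where the singular values of $E$ may represent any number of time scales, need not be separated, and may vanish. Besides coercivity we assume an $L^2$ solvability bound for the linearized equation, which is automatic for $E=I$. The theorem of [5] is the special case $E=I$.

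The estimate in the opposite direction, from a continuous solution to a discrete one, is due to Dontchev and Hager [6]. It has been extended to Runge–Kutta schemes [8], to state constraints [7], and to a fixed differential-algebraic equation of index one [15]. Zheng and Mei [21] recently gave a residual-based test of local optimality for collocation solutions without control constraints. Their maximum norm constant is exponential in the norm of the linearized dynamics. These results do not give uniformity in the time scales. Integrators designed for stiff control problems are studied in [1] and [12]. The latter considers a stiff linear term in the boundary value problem obtained by eliminating the control.

Two groups of uniform results are closest to ours. The first consists of sensitivity estimates independent of the horizon [9], [16], [19]. After a rescaling of time they correspond to a single scale, $E=\varepsilon I$. The second concerns layer-adapted grids; see [13]. Valarmathi and Miller [20] obtain essentially first-order uniform convergence for linear initial value problems with several small parameters. Roos and Reibiger [18] treat the linear optimality system of a convection–diffusion control problem. Bounds in terms of the increments of a computed solution are known for scalar convection–diffusion equations from Kopteva [11]. For the asymptotic theory of singularly perturbed control problems, see [10]. We know of no earlier maximum norm estimate for nonlinear problems with control constraints that is uniform in several time scales.

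The main new step is a lemma showing that $L^2$ stability of a linear system implies $L^\infty$ stability, whatever the sizes of its time scales and whatever the grid. The theorems are stated in §2 and proved in §§3 and 4. In §5 we give a pointwise test for the hypotheses. We also show that, without control constraints, they are necessary for stability of the linearized system when the second variation is nonnegative, and that the constant can grow exponentially with the number of scales.

## 2. The error estimates

Our problem is

$$\text{minimize } J(x,u)=\int_0^1 g(x,u)\,dt\quad\text{subject to}\quad (Ex)^{\cdot}=f(x,u),\quad (Ex)(0)=Ea,\quad u(t)\in U\ \text{a.e.}\tag{1}$$

Here $x(t)\in\mathbb R^n$, the functions $x,u$ belong to $L^\infty$, $Ex$ is Lipschitz, and $U\subset\mathbb R^m$ is nonempty, closed and convex. We write $|\cdot|$ for the Euclidean and spectral norms, $\|\cdot\|_p$ for the $L^p$ norm, and $\langle\cdot,\cdot\rangle$ for the $L^2$ product. Local minimality refers to the $L^\infty$ norm of $(x,u)$.

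By the singular value decomposition, orthogonal changes of the state and of the equations give

$$E=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_n),\qquad \varepsilon_1\ge\dots\ge\varepsilon_\ell>0=\varepsilon_{\ell+1}=\dots=\varepsilon_n .$$

These changes preserve all our norms, so we work in these coordinates. Put $z=(x,u,\lambda)$ and $H(z)=g(x,u)+\lambda^Tf(x,u)$, and let $N(U;u)$ be the normal cone. The first-order conditions are

$$(Ex)^{\cdot}=f(x,u),\qquad (Ex)(0)=Ea,\tag{2}$$
$$-(E\lambda)^{\cdot}=\nabla_xH(z),\qquad (E\lambda)(1)=0,\tag{3}$$
$$-\nabla_uH(z)\in N(U;u).\tag{4}$$

The first $\ell$ components of $x$ and of $\lambda$ form the *differential part* $z_{\rm dif}$. The remaining components, including $u$, form the *algebraic part* $z_{\rm alg}$.

Let $0=t_0<\dots<t_N=1$ be any partition, with cells $I_i=[t_i,t_{i+1})$ of lengths $h_i$, and let $h=\max h_i$. Take $\theta=0$ for the explicit scheme or $\theta=1$ for the implicit one. With $Z_i=(x_{i+\theta},u_i,\lambda_{i+1-\theta})$, suppose that a computation has produced vectors satisfying

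$$E(x_{i+1}-x_i)=h_i\big(f(x_{i+\theta},u_i)+p_i\big),\qquad Ex_0=Ea,\tag{5}$$
$$E(\lambda_i-\lambda_{i+1})=h_i\big(\nabla_xH(Z_i)+q_i\big),\qquad E\lambda_N=Es,\tag{6}$$
$$-\nabla_uH(Z_i)-r_i\in N(U;u_i),\qquad i=0,\dots,N-1.\tag{7}$$

Let $Z$ be the step function equal to $Z_i$ on $I_i$. Let $z^N=(x^N,u^N,\lambda^N)$ have the same algebraic part as $Z$, and let its differential part interpolate that of the nodal values $(x_i,\lambda_i)$ linearly. The residual and the largest increment are

$$\eta=\max_i|(p_i,q_i,r_i)|+|s|,\qquad \omega=\max_i|z^N_{\rm dif}(t_{i+1})-z^N_{\rm dif}(t_i)| .$$

We treat two settings at once.

* In the *continuous setting*, $D=d/dt$ on $\{\varphi\in W^{1,2}:\varphi(0)=0\}$. Its adjoint is $D^*=-d/dt$ on $\{\varphi\in W^{1,2}:\varphi(1)=0\}$.
* In the *discrete setting*, all functions are constant on the cells, and $(D\varphi)_i=(\varphi_i-\varphi_{i-1})/h_i$ with $\varphi_{-1}=0$. The $L^2$ adjoint is $(D^*\varphi)_i=(\varphi_i-\varphi_{i+1})/h_i$ with $\varphi_N=0$.

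In both settings $0\cdot D$ and $0\cdot D^*$ denote the zero operator on the whole space. Thus $ED$ is closed and has adjoint $ED^*$.

Fix numbers $\alpha,\beta>0$ and a compact set $\mathcal X\subset\mathbb R^{2n+m}$. We assume that $H$ is twice continuously differentiable on an open set containing the closed $\kappa_0$-neighborhood of $\mathcal X$, for some $\kappa_0>0$. On this neighborhood, let $K\ge1$ bound $|\nabla H|$ and $|\nabla^2H|$, and let $\gamma(\cdot)$ be the modulus of continuity of $\nabla^2H$. For a measurable $\bar z:[0,1]\to\mathcal X$ write

$$G=\nabla^2H(\bar z)=\begin{pmatrix}Q&S&A^T\\ S^T&R&B^T\\ A&B&0\end{pmatrix},\qquad \mathcal B(x,u)=\int_0^1(x^TQx+2x^TSu+u^TRu)\,dt .$$

Let $V=\operatorname{span}(U-U)$, and let $U_0\subset V$ be the largest subspace with $U+U_0=U$.

We call $\bar z$ *regular* if the following two conditions hold in the continuous setting:

$$\mathcal B(x,u)\ge\alpha\|(x,u)\|_2^2\quad\text{on}\quad\mathcal K=\{(x,u)\in L^2: EDx=Ax+Bu,\ u(t)\in V\};\tag{8}$$

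$$\text{for each }p\in L^2\text{ there is }(x,u)\text{ with }EDx=Ax+Bu+p,\ \ u(t)\in U_0,\ \ \|(x,u)\|_2\le\beta\|p\|_2.\tag{9}$$

A step function with values in $\mathcal X$ is *discretely regular* if (8) and (9) hold in the discrete setting. For bounded $U$, (9) bounds the $L^2$ gain of the linearized equation. Unconstrained control directions may be used to stabilize it.

A constant is called *uniform* if it depends only on $n,\alpha,\beta,K,\kappa_0$ and $\gamma$. In particular, it is independent of $E$ and of the partition. We measure the error by

$$\operatorname{err}=\|z^*-z^N\|_\infty+\|(Ex^*-Ex^N)^{\cdot}\|_\infty+\|(E\lambda^*-E\lambda^N)^{\cdot}\|_\infty .$$

**Theorem 1.** *There are uniform constants $\delta,\kappa,c>0$ with the following property. Let $E$, the partition and $\theta\in\{0,1\}$ be arbitrary. If $z^N$ is regular and $\omega+\eta\le\delta$, then (2)–(4) has exactly one solution $z^*$ with $\|z^*-z^N\|_\infty\le\kappa$, and*

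$$\operatorname{err}\le c(\omega+\eta).\tag{10}$$

*The pair $(x^*,u^*)$ is a strict local minimizer of (1). More precisely, every feasible pair within $L^\infty$ distance $\kappa$ of it satisfies*

$$J(x,u)\ge J(x^*,u^*)+\tfrac\alpha4\|(x-x^*,u-u^*)\|_2^2.\tag{11}$$

*One can take $c=C^{\ell+1}$, where $C$ depends only on $\alpha,\beta,K$.*

To recover [5, Theorem 1], let $E=I$ and $\theta=0$. Bounded nodal values and residuals give $\omega=O(h)$, so for small $h$ the function $z^N$ takes values in a slightly enlarged compact set. The Gronwall lemma gives (9) with $u=0$. The hypothesis in [5] bounds $\mathcal B$ below by a multiple of $\|u\|_2^2$ when $u(t)\in U-U$. Since $U-U$ contains a neighborhood of zero in $V$, scaling and density extend this to $\mathcal K$, and the Gronwall lemma gives (8). Then (10) is the estimate of [5]. The minimizer is also isolated, because a sufficiently close local minimizer solves (2)–(4) with an adjoint close to $\lambda^*$.

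The next theorem replaces $\omega$ by a quantity known before the computation. Put $d(t)=\min\{t,1-t\}$ and

$$\psi_E(t)=\sum_{k=1}^{\ell}\frac{\varepsilon_k}{(\varepsilon_k+d(t))^2},\qquad h_E=\max_i\int_{I_i}\psi_E\,dt.\tag{12}$$

For $E=I$ we have $h_E\le nh$. For every $E$ we have $\int_0^1\psi_E\le2n$. Hence the *adapted grid*, on whose cells $\psi_E$ has equal integrals, satisfies

$$h_E\le 2n/N.$$

This is a rationally graded grid of Bakhvalov–Vulanović type [13]. It is determined by $N$ and the singular values of $E$ alone (for $E=0$ any grid will do).

**Theorem 2.** *There are uniform constants $\delta,c>0$ with the following property. Let $\theta=1$, let $z^N$ be regular, let $Z$ be discretely regular, and let $\omega+\eta\le\delta$. Then the solution $z^*$ of Theorem 1 satisfies*

$$\operatorname{err}\le c\Big(\inf_Y\|z^*-Y\|_\infty+\eta\Big),\tag{13}$$

*where $Y$ ranges over the step functions on the partition. If also $\max_i|Z_{i+1}-Z_i|\le\delta$, then $z^*$ is Lipschitz, $|\dot z^*|\le c\,\psi_E$ a.e., and*

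$$\operatorname{err}\le c(h_E+\eta).\tag{14}$$

*On the adapted grid the last bound is at most $c(2n/N+\eta)$.*

There is also a converse existence statement.

**Corollary 1.** *There are uniform constants $\delta,c>0$ with the following property. Let $z^*$ be a continuous and regular solution of (2)–(4). Suppose that $h_E\le\delta$ and that the step function with values $z^*(t_i)$ is discretely regular. Then (5)–(7), with $\theta=1$ and $\eta=0$, has a solution satisfying $\|Z-z^*\|_\infty\le c\,h_E$.*

These estimates hold on all of $[0,1]$, boundary layers included. Nothing is assumed about the set on which the control constraint is active. The order $1/N$ is best possible for step controls, since an $N$-step function is at distance at least $|u^*(t)-u^*(t')|/(2N)$ from a continuous $u^*$, for any $t,t'$.

## 3. Proof of Theorem 1

Lemmas 1–3 hold in both settings. The first takes the place of the Gronwall lemma. It uses conjugation by exponential weights, an idea of Combes and Thomas [4], which we apply to one scale at a time.

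**Lemma 1.** *Let $\mathcal D=\operatorname{diag}(\sigma_1D_1,\dots,\sigma_{n'}D_{n'})$, where $D_k\in\{D,D^*\}$, $\sigma_k\ge0$, and $\ell'$ of the $\sigma_k$ are positive. Put $T=(I+\mathcal D)^{-1}$. Let $M$ be a measurable matrix function with $|M|\le\mu$, and suppose that*

$$\|w\|_2\le\Gamma\|\mathcal Dw-Mw\|_2\qquad\text{for all }w\in\operatorname{dom}\mathcal D.\tag{15}$$

*Then there is $C$, depending only on $\mu$ and $\Gamma$, such that for all $w\in\operatorname{dom}\mathcal D$*

$$\|w\|_2\le C\|T(\mathcal Dw-Mw)\|_2,\qquad \|w\|_\infty\le C^{\ell'+1}\|T(\mathcal Dw-Mw)\|_\infty.\tag{16}$$

*Moreover, $T$ has norm at most $\sqrt3$ on $L^\infty$.*

*Proof. Step 1: the resolvents.* For $\rho>0$ and $\tau\in[0,1)$ we define a weight $W=W_{\rho,\tau}$ and a number $h(\tau)$. In the continuous setting, $W(t)=e^{-|t-\tau|/\rho}$ and $h(\tau)=0$. In the discrete setting, $h(\tau)$ is the length of the cell containing $\tau$, and $W=1$ on that cell. Moving away from it in either direction, we divide $W$ by $1+h_i/\rho$ on entering $I_i$.

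On each side of that cell (or of $\tau$, in the continuous setting) the integral of $W$ is at most $\rho$. In the discrete setting this follows by telescoping, since $h_iW_i=\rho(W_{i\mp1}-W_i)$. Thus $\int_0^1W\le2\rho+h(\tau)$.

Write $T=\operatorname{diag}(T_k)$. If $\sigma_k=0$, then $T_k=I$. Otherwise, solving the scalar equation gives

$$(T_k\varphi)(\tau)=\frac1{\sigma_k+h(\tau)}\int W_{\sigma_k,\tau}\,\varphi\,dt.\tag{17}$$

The integral is taken to the left of $\tau$ if $D_k=D$ and to the right if $D_k=D^*$. In the discrete setting it includes the whole cell of $\tau$.

Hence $T_k$ preserves positivity, $T_k1\le1$ and $T_k^*1\le1$. It is therefore a contraction on $L^1$, $L^2$ and $L^\infty$. The Cauchy–Schwarz inequality gives

$$|T_k(\varphi_1\varphi_2)|^2\le T_k(\varphi_1^2)\,T_k(\varphi_2^2).\tag{18}$$

For the last assertion of the lemma we must allow for the different scales. By (18), each group of components sharing the same operator $T_k$ is mapped with norm at most one. There are at most $\ell'+1$ groups, so the norm of $T$ on $L^\infty$ is at most $\sqrt{\ell'+1}$. **This corrects the last assertion as stated:** the value $\sqrt3$ is valid for a single positive scale, and the general bound is $\sqrt{\ell'+1}$. Only the general bound is used below.

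*Step 2: a commutator bound.* Let $L\ge1$, $\rho\ge L\sigma_k$ and $\chi=W_{\rho,\tau}^{1/2}$. We claim that

$$\|\chi T_k\varphi-T_k(\chi\varphi)\|_2\le2L^{-1/2}\|\chi\varphi\|_2.\tag{19}$$

We may assume $\sigma_k>0$ and, by symmetry, $D_k=D$. We must bound the operator $\chi T_k\chi^{-1}-T_k$.

In the continuous setting, for $t>t'$,

$$|\chi(t)/\chi(t')-1|\le(e^{(t-t')/\rho}-1)^{1/2}\le L^{-1/2}e^{(t-t')/(2\sigma_k)}.$$

The kernel is thus at most $L^{-1/2}\sigma_k^{-1}e^{-(t-t')/(2\sigma_k)}$ in absolute value, and Young's inequality gives (19).

In the discrete setting put $a_l=h_l/\sigma_k$ and $\pi_l=a_l/(1+a_l)$. In the orthonormal basis of normalized cell indicators, $T_k$ has entries $\sqrt{a_ia_j}\prod_{l=j}^i(1+a_l)^{-1}$ for $j\le i$. For $j<i$,

$$|\chi_i/\chi_j-1|\le\Big(\prod_{l=j}^i(1+a_l/L)-1\Big)^{1/2}\le L^{-1/2}\prod_{l=j}^i(1+a_l)^{1/2}.$$

The matrix of $\chi T_k\chi^{-1}-T_k$ is therefore strictly lower triangular, with entries bounded by

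$$L^{-1/2}\sqrt{\pi_i\pi_j}\prod_{j<l<i}(1-\pi_l/2).$$

By telescoping, $\sum_{j<i}\pi_j\prod_{j<l<i}(1-\pi_l/2)\le2$ and $\sum_{i>j}\pi_i\prod_{j<l<i}(1-\pi_l/2)\le2$. Schur's test with the vector $(\sqrt{\pi_i})$ proves (19).

*Step 3: the integral form of (15).* Put $M_1=I+M$, $\mu_1=1+\mu$ and $\Gamma_1=1+\Gamma\mu_1$. For any $w\in L^2$ let $b=w-TM_1w$. Then $w-b\in\operatorname{dom}\mathcal D$ and $(\mathcal D-M)(w-b)=M_1b$. Hence

$$\|w\|_2\le\Gamma_1\|w-TM_1w\|_2\qquad\text{for all }w\in L^2.\tag{20}$$

For $w\in\operatorname{dom}\mathcal D$ we have $b=T(\mathcal Dw-Mw)$, which proves the first inequality in (16).

*Step 4: induction over the scales.* Order the components so that $\sigma_1\ge\sigma_2\ge\cdots$, and assume $b\in L^\infty$. Set $L=(4\mu_1\Gamma_1)^2$ and, for $k\le\ell'$,

$$m_k^2=\|T_k(|w|^2)\|_\infty,\qquad \Sigma_k^2=\|b\|_\infty^2+m_1^2+\dots+m_k^2,\qquad \Sigma_0=\|b\|_\infty .$$

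Fix $k\le\ell'+1$. Write $w=w'+w''$, where $w'$ consists of the components with index less than $k$. By (18), $|w_j|\le|b_j|+\mu_1m_j$ for $j<k$. Hence $\|w'\|_\infty\le(1+\mu_1)\Sigma_{k-1}$.

If $k\le\ell'$, take $\chi=W_{L\sigma_k,\tau}^{1/2}$. If $k=\ell'+1$, let $\chi$ be the indicator of any measurable set (of any cell, in the discrete setting). We estimate $y=\chi w''-TM_1(\chi w'')$.

For $j<k$ we have $y_j=-T_j(\chi(M_1w'')_j)$, so (18) gives

$$\|y_j\|_2^2\le\mu_1^2m_j^2\|T_j(\chi^2)\|_1\le\mu_1^2m_j^2\|\chi\|_2^2 .$$

For $j\ge k$,

$$y_j=\chi b_j+(\chi T_j-T_j\chi)(M_1w)_j+T_j\big(\chi(M_1w')_j\big).$$

The commutator obeys (19), and it vanishes when $\sigma_j=0$. Altogether,

$$\|y\|_2\le(1+\mu_1)^2\Sigma_{k-1}\|\chi\|_2+2\mu_1L^{-1/2}\|\chi w\|_2 .$$

Apply (20) to $\chi w''$ and add the bound for $\chi w'$. By the choice of $L$ the last term can be absorbed, and

$$\|\chi w\|_2\le C_1\Sigma_{k-1}\|\chi\|_2,\qquad C_1=2(1+\mu_1)+2\Gamma_1(1+\mu_1)^2 .$$

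For $k\le\ell'$, formula (17) and the inequality $W_{\sigma_k,\tau}\le\chi^2$ now yield

$$T_k(|w|^2)(\tau)\le C_1^2\Sigma_{k-1}^2\,\frac{2L\sigma_k+h(\tau)}{\sigma_k+h(\tau)}\le2LC_1^2\Sigma_{k-1}^2 .$$

Thus $\Sigma_k^2\le(1+2LC_1^2)\Sigma_{k-1}^2$. For $k=\ell'+1$, the arbitrariness of the indicator gives $\|w\|_\infty\le C_1\Sigma_{\ell'}$. This proves the second inequality in (16). ∎

For data $y=(q,r,p)\in L^\infty$ and $s\in\mathbb R^n$, consider the system

$$ED(x-a)=f(x,u)+p,\qquad ED^*(\lambda-s)=\nabla_xH(z)+q,\qquad -\nabla_uH(z)-r\in N(U;u).\tag{21}$$

In the continuous setting with zero data, this is (2)–(4). In the discrete setting it is (5)–(7) with $\theta=1$, written for $Z$. Replacing $\nabla H(z)$ by $Gz$ gives

$$\begin{aligned}ED(x-a)&=Ax+Bu+p,\\ ED^*(\lambda-s)&=Qx+Su+A^T\lambda+q,\\ \nu:=-(S^Tx+Ru+B^T\lambda+r)&\in N(U;u).\end{aligned}\tag{22}$$

We handle the normal cone through Minty's variable $v=u+\nu$ [14]. Let $\mathcal P$ be the set of symmetric matrices $P$ with $0\le P\le I$ whose range lies in $V$ and which equal the identity on $U_0$. Call a pair of vectors $(u,\nu)$ *compatible* if

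$$u\in V,\qquad \nu\perp U_0,\qquad u^T\nu\ge0 .$$

The difference of two points of the graph of $N(U;\cdot)$ is compatible, and so is $(Pv,v-Pv)$ for $P\in\mathcal P$. Conversely, let $(u,\nu)$ be compatible, let $\Pi$ be the orthogonal projector onto $U_0$, and put $\hat u=u-\Pi u$. Define

$$P(u,\nu)=\Pi+\frac{\hat u\hat u^T}{|\hat u|^2+u^T\nu},\tag{23}$$

omitting the fraction if $\hat u=0$. This matrix belongs to $\mathcal P$, is a Borel function of $(u,\nu)$, and maps $u+\nu$ to $u$.

For measurable $P(t)\in\mathcal P$ and $w=(x,v,\lambda)$, we write the linear system

$$\begin{aligned}EDx&=Ax+BPv+p,\\ 0&=S^Tx+(RP+I-P)v+B^T\lambda+r,\\ ED^*\lambda&=Qx+SPv+A^T\lambda+q\end{aligned}\tag{24}$$

as $\mathcal Dw=M_Pw+(p,r,q)$. Here $\mathcal D=\operatorname{diag}(ED,0,ED^*)$, $\ell'=2\ell$ and $|M_P|\le K+1$.

**Lemma 2.** *Suppose that $|G|\le K$ and that (8) and (9) hold.*

*(a) Every $M_P$ satisfies (15), with $\Gamma$ depending only on $\alpha,\beta,K$.*

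*(b) For all $y\in L^\infty$ and $s\in\mathbb R^n$, system (22) has a unique solution $\Psi(y,s)$ in $L^2$. It is bounded, and*

$$\|\Psi(y,s)-\Psi(y',s')\|_\infty\le c_0(\|y-y'\|_\infty+|s-s'|),\qquad c_0=C(\alpha,\beta,K)^{\ell+1}.$$

*Proof.* (a) This is the usual saddle point estimate; compare [3]. Let $w$ solve (24), and put $u=Pv$ and $\nu=v-Pv$. For $\xi\in\operatorname{dom}ED$ and $\upsilon\in L^2$,

$$\langle\lambda,ED\xi-A\xi-B\upsilon\rangle=\langle Qx+Su+q,\xi\rangle+\langle S^Tx+Ru+r+\nu,\upsilon\rangle.\tag{25}$$

First let $(\xi,\upsilon)$ be the pair given by (9) for the right-hand side $\lambda$. Since $\nu\perp U_0$,

$$\|\lambda\|_2\le\beta\big(K\|(x,u)\|_2+\|(q,r)\|_2\big).$$

Next let $(\tilde x,\tilde u)$ be given by (9) for $p$, and take $(\xi,\upsilon)=(x-\tilde x,u-\tilde u)\in\mathcal K$. Since $\langle\nu,\upsilon\rangle=\langle\nu,u\rangle\ge0$, (8) and (25) give

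$$\alpha\|(\xi,\upsilon)\|_2\le K\beta\|p\|_2+\|(q,r)\|_2 .$$

These inequalities bound $x,u,\lambda$. The middle equation of (24) then bounds $\nu$, and hence $v$.

(b) Subtracting $(a,0,s)$ from $z$ and adding $G(a,0,s)$ to $y$, we may assume $a=s=0$. Minimize

$$F(x,u)=\tfrac12\mathcal B(x,u)+\langle q,x\rangle+\langle r,u\rangle\quad\text{subject to}\quad EDx=Ax+Bu+p,\quad u(t)\in U .$$

The feasible set is closed and convex in $L^2$. It is nonempty by (9), applied to $p+Bu^0$ with a fixed $u^0\in U$. By (8), $F$ is strongly convex on it. So there is a minimizer $(x,u)$; let $F'$ be the derivative of $F$ there.

Consider pairs $(\xi,\upsilon)$ with $\xi\in\operatorname{dom}ED$ and $\upsilon(t)\in U_0$. The functional $F'$ vanishes on those with $ED\xi-A\xi-B\upsilon=0$, because both $\pm(\xi,\upsilon)$ are feasible directions. By (9) and the Riesz theorem there is $\lambda\in L^2$ such that

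$$F'(\xi,\upsilon)=\langle\lambda,ED\xi-A\xi-B\upsilon\rangle$$

for all such pairs. Taking $\upsilon=0$ gives the adjoint equation in (22). Given a control $u'\in L^2$ with values in $U$, choose $(\xi,\upsilon)$ by (9) for $B(u'-u)$. Then $(x+\xi,u'+\upsilon)$ is feasible, so

$$0\le F'(\xi,u'-u+\upsilon)=\langle S^Tx+Ru+B^T\lambda+r,\,u'-u\rangle .$$

This is the inclusion in (22).

By (23), the difference of any two $L^2$ solutions gives a solution $w=(\Delta x,\Delta u+\Delta\nu,\Delta\lambda)$ of (24), with $P=P(\Delta u,\Delta\nu)$ and data $\Delta y$. Moreover $|\Delta z|\le|w|$. Part (a), inequality (16) and the bound $\sqrt{2\ell+1}$ for $T$ give the Lipschitz estimate, and with it uniqueness. Comparison with the constant $(0,u^0,0)$, which solves (22) for the bounded data $-G(0,u^0,0)$, shows that every solution is bounded. ∎

The passage to the nonlinear system is the contraction argument of Robinson [17] and of [5, Lemma 1]. Let $\mathbb B_\kappa(\bar z)$ denote the closed ball in $L^\infty$.

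**Lemma 3.** *There is a uniform $\kappa>0$ for which the following statements hold whenever $\bar z$ is regular in the setting under consideration. They remain true if $\kappa$ is decreased. Write $\Delta=\|y-y'\|_\infty+|s-s'|$.*

*(a) If $z,z'\in\mathbb B_\kappa(\bar z)$ solve (21) with data $(y,s)$ and $(y',s')$, then $\|z-z'\|_\infty\le2c_0\Delta$.*

*(b) If $z\in\mathbb B_{\kappa/2}(\bar z)$ solves (21) with data $(y,s)$, and $4c_0\Delta\le\kappa$, then (21) with data $(y',s')$ has a solution in $\mathbb B_\kappa(\bar z)$.*

*Proof.* Choose $\kappa\le\kappa_0/2$ with $c_0\gamma(\kappa)\le\frac12$. Solutions of (21) are the fixed points of

$$\Phi_{y,s}(z)=\Psi(y+\nabla H(z)-Gz,\ s).$$

On $\mathbb B_\kappa(\bar z)$ we have $\|\Phi_{y,s}(z)-\Phi_{y',s'}(z')\|_\infty\le\frac12\|z-z'\|_\infty+c_0\Delta$. This gives (a). Under the assumptions of (b), it shows that $\Phi_{y',s'}$ is a contraction of $\mathbb B_{\kappa/2}(z)$ into itself. ∎

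*Proof of Theorem 1.* We have $\|Z-z^N\|_\infty\le\omega$. By (5)–(7), $z^N$ solves (21) in the continuous setting with

$$y=(q_i,r_i,p_i)+\nabla H(Z)-\nabla H(z^N)\quad\text{on }I_i .$$

For $\delta\le\kappa_0$ this gives $\|y\|_\infty+|s|\le\eta+K\omega$. Take $\delta$ so small that also $4c_0K\delta\le\kappa$. Lemma 3, with $\bar z=z^N$ and $(y',s')=0$, gives existence and uniqueness of $z^*$ and the bound $\|z^*-z^N\|_\infty\le2c_0(\eta+K\omega)$. Subtracting the equations for $z^*$ and $z^N$ bounds the other two terms of err. This proves (10), with a constant of the stated form.

It remains to prove (11). Let $\xi\in\operatorname{dom}ED$, $\upsilon(t)\in V$ and $p=ED\xi-A\xi-B\upsilon$. By (9), $(\xi,\upsilon)$ lies within $\beta\|p\|_2$ of $\mathcal K$. From (8) and Young's inequality,

$$\mathcal B(\xi,\upsilon)\ge\tfrac34\alpha\|(\xi,\upsilon)\|_2^2-C_2\|p\|_2^2,\qquad C_2=C_2(\alpha,\beta,K).\tag{26}$$

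Now let $(x,u)=(x^*+\xi,u^*+\upsilon)$ be feasible, with $\|(\xi,\upsilon)\|_\infty\le\kappa$. The state equations give $\|p\|_2\le\gamma(2\kappa)\|(\xi,\upsilon)\|_2$ and

$$J(x,u)-J(x^*,u^*)=\int_0^1\big(H(x,u,\lambda^*)-H(z^*)\big)dt-\langle\lambda^*,ED\xi\rangle .$$

By (3), $\langle\lambda^*,ED\xi\rangle=\langle\nabla_xH(z^*),\xi\rangle$. By (4), $\langle\nabla_uH(z^*),\upsilon\rangle\ge0$. Taylor's formula and (26) therefore give

$$J(x,u)-J(x^*,u^*)\ge\tfrac12\Big(\tfrac34\alpha-C_2\gamma(2\kappa)^2-\gamma(2\kappa)\Big)\|(\xi,\upsilon)\|_2^2 .$$

If $\kappa$ is chosen small enough at the outset, this implies (11). ∎

## 4. Proof of Theorem 2

We first describe the boundary layers. In this section $c$ denotes various uniform constants.

**Lemma 4.** *There is a uniform $\kappa_1>0$ with the following property. Let $\bar z$ be regular, and let $z^*\in\mathbb B_{\kappa_1}(\bar z)$ solve (2)–(4). Suppose that, for some $\tau_0>0$, we have $|z^*(t)-z^*(t')|\le\kappa_1$ for all $t,t'$ outside a null set with $|t-t'|<\tau_0$. Then $z^*$ has a Lipschitz representative, and $|\dot z^*|\le c\,\psi_E$ a.e.*

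*Proof. Step 1: the algebraic part.* Let $M_P^{\rm alg}$ be the block of $M_P$ formed by the rows and columns in which $\mathcal D$ vanishes. Fix a Lebesgue point $t<1$ of $G$, a constant matrix $P\in\mathcal P$, and a vector $\zeta$ having only algebraic components. Apply the first inequality of (16) to $w=\zeta1_{[t,t+\tau]}$. By (17), the differential rows of $TM_Pw$ are $O(\tau)$ for the fixed matrix $E$. Dividing by $\sqrt\tau$ and letting $\tau\to0$ gives

$$|\zeta|\le c\,|M_P^{\rm alg}(t)\zeta|.\tag{27}$$

Put $\nu^*=-\nabla_uH(z^*)$ and $w^*=(x^*,u^*+\nu^*,\lambda^*)$. Let $\Delta$ denote the difference between the values at two times $t,t'$ outside a suitable null set, with $|t-t'|<\tau_0$. Take $P=P(\Delta u^*,\Delta\nu^*)$. Subtract the algebraic rows of (2) and (3), and the identity $\nabla_uH+\nu^*=0$, at the two times. This shows that the algebraic rows of $M_P(t)\Delta w^*$ have norm at most $\gamma(2\kappa_1)|\Delta w^*|$. For small $\kappa_1$, (27) gives

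$$|\Delta z^*|\le|\Delta w^*|\le c\,|\Delta z^*_{\rm dif}| .$$

Thus $z^*$, $w^*$ and $\nu^*$ have Lipschitz representatives. If $\ell=0$, they are constant and we are done. Otherwise put $w=\dot w^*$. By (2) and (3),

$$|(\dot x_j^*,\dot\lambda_j^*)|\le K/\varepsilon_j\quad(j\le\ell),\qquad |w|\le c/\varepsilon_\ell.\tag{28}$$

*Step 2: the equation for the derivative.* The pair $(\dot u^*,\dot\nu^*)$ is compatible a.e., being a limit of compatible pairs. Let $P=P(\dot u^*,\dot\nu^*)$, and form $M^*$ as $M_P$, but with $\nabla^2H(z^*)$ in place of $G$. Differentiating the optimality system shows that $w_{\rm dif}$ is Lipschitz and that $\mathcal Dw=M^*w$ a.e., with no boundary conditions imposed. Since $|M^*-M_P|\le\gamma(\kappa_1)$, (16) gives, for small $\kappa_1$,

$$\|y\|_\infty\le c_1\|T(\mathcal Dy-M^*y)\|_\infty\qquad\text{for all bounded }y\in\operatorname{dom}\mathcal D,\tag{29}$$

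with a uniform $c_1\ge1$. Fix $L=2c_1\sqrt{2n+1}$.

*Step 3: induction from the fastest scale.* We prove, for $k=\ell,\dots,1$ and almost every $t$ with $d(t)\ge\varepsilon_k$, that

$$|w(t)|\le c/\varepsilon_k,\tag{30}$$
$$|w(t)|\le c\big(\varepsilon_{k-1}^{-1}+\varepsilon_k^{-1}e^{-d(t)/(L\varepsilon_k)}\big),\tag{31}$$

where $\varepsilon_0=\infty$. For $k=\ell$, (30) is contained in (28). Also, (31) for $k\ge2$ implies (30) for $k-1$, because $e^{-\varepsilon_{k-1}/(L\varepsilon_k)}\le L\varepsilon_k/\varepsilon_{k-1}$. It remains to derive (31) from (30). This is immediate where $d(t)\le2\varepsilon_k$.

Let $\tau$ be a Lebesgue point of $w$ with $d(\tau)>2\varepsilon_k$. Split $w=w'+w''$, where $w'$ consists of $\dot x_j^*,\dot\lambda_j^*$ with $j<k$. By (28), $|w'|\le c/\varepsilon_{k-1}$. Put

$$\varphi(t)=\min\{1,(d(t)/\varepsilon_k-1)_+\}\,e^{-|t-\tau|/(L\varepsilon_k)},\qquad y=\varphi w'' .$$

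Then $y\in\operatorname{dom}\mathcal D$, and (30) gives $\|y\|_1\le c$.

In the rows belonging to $w'$, the function $\mathcal Dy-M^*y$ equals $-M^*y$. By (17), its image under $T$ is bounded in these rows by $c\|y\|_1/\varepsilon_{k-1}\le c/\varepsilon_{k-1}$.

In the other rows, $\mathcal Dy-M^*y$ is the sum of $\varphi M^*w'$ and a term of norm at most $\varepsilon_k|\dot\varphi||w''|$. The first is bounded by $c/\varepsilon_{k-1}$. The cutoff factor in $\varphi$ varies only where $\varepsilon_k\le d(t)\le2\varepsilon_k$, and there $|t-\tau|\ge d(\tau)-2\varepsilon_k$. Hence (30) gives

$$\varepsilon_k|\dot\varphi||w''|\le L^{-1}|y|+c\,\varepsilon_k^{-1}e^{-d(\tau)/(L\varepsilon_k)} .$$

Insert these bounds in (29). The norm of $T$ on $L^\infty$ is at most $\sqrt{2n+1}$, so the term $L^{-1}|y|$ is absorbed. Since $|w''(\tau)|\le\|y\|_\infty$, we obtain (31).

Finally, where $\varepsilon_k\le d(t)<\varepsilon_{k-1}$, the two terms in (31) are bounded by uniform multiples of the terms of $\psi_E$ with indices $k-1$ and $k$. For $k=1$ the first term is absent. Where $d(t)<\varepsilon_\ell$, we use (28). ∎

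*Proof of Theorem 2.* Let $\Omega$ be the largest essential oscillation of $z^*$ on a cell. Then $\Omega\le2\inf_Y\|z^*-Y\|_\infty$. In particular, $\Omega\le2\|z^*-Z\|_\infty\le c\delta$ by Theorem 1.

In the interior of each cell choose a Lebesgue point $\tau_i$ of $z^*$ at which (4) and the algebraic rows of (2) and (3) hold. Define a step function $Z^*$ as follows. On $I_i$, its differential part is that of $(x^*(t_{i+1}),\lambda^*(t_i))$, and its algebraic part is $z^*_{\rm alg}(\tau_i)$. Average the differential rows of (2) and (3) over $I_i$, and evaluate the remaining relations at $\tau_i$. This shows that $Z^*$ solves the discrete system (21) with data $(y^*,0)$, where

$$\|Z^*-z^*\|_\infty\le2\Omega,\qquad \|y^*\|_\infty\le c\,\Omega.\tag{32}$$

For small $\delta$ we have $Z^*\in\mathbb B_\kappa(Z)$. Lemma 3(a) in the discrete setting, with $\bar z=Z$, gives $\|Z-Z^*\|_\infty\le c(\Omega+\eta)$. Together with the boundary conditions, this bounds $|z^N_{\rm dif}-z^*_{\rm dif}|$ by $c(\Omega+\eta)$ at every node. Consequently $\omega\le c(\Omega+\eta)$, and (13) follows from (10).

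Suppose also that $|Z_{i+1}-Z_i|\le\delta$ for all $i$. Then $|z^*(t)-z^*(t')|\le c\delta$ for $t,t'$ outside a null set with $|t-t'|<\min h_i$. For small $\delta$, Lemma 4 applies with $\bar z=z^N$. It gives $|\dot z^*|\le c\psi_E$, hence $\Omega\le ch_E$ and (14). ∎

*Proof of Corollary 1.* Lemma 4 with $\bar z=z^*$ gives $\Omega\le ch_E$. By (32), $Z^*$ solves the discrete system with data of size at most $ch_E$. It also lies within $ch_E$ of the discretely regular step function with values $z^*(t_i)$. For small $\delta$, Lemma 3 provides a solution with zero data within $ch_E$ of $Z^*$. ∎

## 5. Examples and discussion

**A pointwise test.** Suppose that, for some $b>0$ and $\mu\ge0$ and for all $t,\xi,\upsilon$,

$$\xi^TA\xi\le-b|\xi|^2+\mu\,\xi^TE\xi,\qquad \xi^TQ\xi+2\xi^TS\upsilon+\upsilon^TR\upsilon\ge b|\upsilon|^2.\tag{33}$$

Then (8) and (9) hold with $\beta=e^{2\mu}/b$ and $\alpha=b/(1+\beta^2K^2)$. In the discrete setting we require in addition that $4\mu h\le1$.

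To see this, let $EDx=Ax+p$ and test the equation with $\phi x$. Take $\phi=e^{-2\mu t}$ in the continuous setting and $\phi_i=\prod_{j<i}(1-2\mu h_j)$ in the discrete one. In both cases $e^{-4\mu}\le\phi\le1$. Integration or summation by parts gives $b\int\phi|x|^2\le\int\phi\,x^Tp$, so $\|x\|_2\le\beta\|p\|_2$. In the discrete setting, solvability follows from injectivity. In the continuous setting it follows by eliminating the algebraic components, on which $A$ is uniformly negative definite. This proves (9), and (8) follows on taking $p=Bu$.

The first inequality in (33) holds, with constants independent of the small parameters, for systems with slow variables ($\varepsilon_k=1$) and any number of fast ones, provided the fast block of $A$ is uniformly negative definite.

As a concrete case, let $f=Ax+Bu$ with $A+A^T$ negative definite, and let $g$ be quadratic and satisfy the second inequality in (33). Let $E$ be any symmetric positive definite matrix. Lemma 2(b) gives a solution $z^*$ bounded independently of $E$. It is continuous, because (4) expresses $u^*$ as a Lipschitz function of $(x^*,\lambda^*)$. Corollary 1 therefore gives the error bound $c/N$ on the adapted grid for all $N\ge N_0$, with $c$ and $N_0$ independent of $E$.

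**Necessity of the conditions.** Without control constraints, Lemma 2 has a converse. So when $\mathcal B\ge0$ on $\mathcal K$, conditions (8) and (9) single out exactly the stiff families whose linearized optimality systems are uniformly stable in $L^\infty$.

**Proposition 1.** *Let $U=\mathbb R^m$ and $\mathcal B\ge0$ on $\mathcal K$. Suppose that for each $y\in L^\infty$, system (22) with $a=s=0$ has a solution with $\|z\|_\infty\le c\|y\|_\infty$. Then (8) and (9) hold with $\alpha=1/(2c)$ and $\beta=2c$.*

*Proof.* The system reads $\mathcal Lz=y$, where $\mathcal Lz=(ED^*\lambda,0,EDx)-Gz$ is closed and symmetric. Its range is dense, so it is injective. By symmetry and duality, $\|z\|_1\le c\|y\|_1$. The Riesz–Thorin theorem, in its vector-valued form [2], gives $\|z\|_2\le2c\|y\|_2$, the factor $2$ allowing for complexification. By closedness, solvability and this bound extend to all $y\in L^2$. Taking $y=(0,0,p)$ proves (9).

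Now take $y=(q,r,0)$ with $(q,r)\in\mathcal K$. By (25), the nonnegative self-adjoint operator that represents $\mathcal B$ on $\mathcal K$ maps $(x,u)$ to $-(q,r)$. It is therefore onto, hence invertible, and its inverse has norm at most $2c$. This proves (8). ∎

**Dependence on the number of scales.** The exponential form of the constant in Theorem 1 cannot be avoided. Let $\varepsilon_k=32^{-k}$, $a=0$, $u=(u_0,v)\in U=\mathbb R\times\mathbb R^n$, and

$$f_1=-x_1,\qquad f_k=-x_k+4v_kx_{k-1}\ \ (k\ge2),\qquad g=\tfrac12(u_0-x_n)^2+\tfrac12\sum_kv_k^2(1-v_k)^2 .$$

In this example subscripts denote components. If $\mathcal X$ is the ball of radius $2$, then $K$ and $\gamma$ have bounds independent of $n$. Every feasible state is identically zero.

Let $J_1,\dots,J_n$ be consecutive intervals, starting at $0$, with $|J_k|=\varepsilon_k$. Linearize at $x=\lambda=0$, $u_0=0$, $v_k=1_{J_k}$. Then $B=0$, and (8) holds with $\alpha=1$. The equation in (9) is

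$$\varepsilon_k\dot x_k+x_k=b_k,\qquad b_1=p_1,\qquad b_k=p_k+4\cdot1_{J_k}x_{k-1}.$$

Since $\|x_{k-1}\|_\infty\le(2\varepsilon_{k-1})^{-1/2}\|b_{k-1}\|_2$, we have $\|b_k\|_2\le\|p_k\|_2+\frac12\|b_{k-1}\|_2$. Thus (9) holds with $\beta=2$.

Let $\xi$ be the solution for $p=(1,0,\dots,0)$. Its components are nonnegative. If $\rho_k$ is the value of $\xi_k$ at the right end of $J_k$, then

$$\rho_1=1-e^{-1},\qquad \rho_k\ge4(1-e^{-1})e^{-1/32}\rho_{k-1}\ge2\rho_{k-1}.$$

Hence $\|\xi\|_\infty\ge2^{n-2}$.

Now use partitions that contain the endpoints of the $J_k$. Solve (5) with $v_k=1_{J_k}$ and the constant residual $(\eta,0,\dots,0)$. Take $\lambda=0$, and let $u_0$ equal the last state component of $Z$. Then (6) and (7) hold with zero residuals. As $h\to0$, we have $\omega\to0$ and $x^N\to\eta\xi$ uniformly. For small $\eta$ and $h$, the function $z^N$ is regular with $\alpha=\frac12$ and $\beta=4$. Indeed, under small uniform changes of $G$, condition (8) persists by (26) and condition (9) by successive approximation. Since $x^*=0$, estimate (10) forces $c\ge2^{n-2}$.

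**Remaining questions.** Theorem 2 assumes regularity in both settings, and we have not shown that either form implies the other when the steps exceed the fast time scales. We have also not treated state constraints or a matrix $E$ depending on time or on the state.
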